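\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=2.2cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\title{Optimal metastability of the multi-parameters Proximal Point Algorithm\\ with square-summable weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the metastability of the multi-parameters proximal point algorithm in Hilbert spaces when the rate of convergence for the anchor weights $(\lambda_n)$, assumed by Dinis and Pinto, is replaced by a bound on $\sum\lambda_n^2$. A uniform rate still exists. We give matching upper and lower bounds for the class of error-free iterations with $\lambda_n\geq 1/(n+2)$, $\sum\lambda_n^2\leq1$ and the other data normalized. For every monotone counterfunction with $f(n)\geq 4n+2$, the optimal rate at small precision $\eps$ is obtained by iterating $n\mapsto f^{(n)}(n)$ a number of times of order $\eps^{-2}$. So nested iteration is unavoidable in this class, already for convex quadratic functions. For windows of length $n^\alpha$, the optimal rate has order $\eps^{-4/(1-4\alpha)}$ if $0\leq\alpha<1/4$, is doubly exponential in $\eps^{-2}$ if $1/4<\alpha<1/2$, and is a tower of height of order $\eps^{-2}$ if $\alpha>1/2$.
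\end{abstract}

\section{Introduction}

In this paper we prove lower bounds, and upper bounds that match them, for the metastability of a multi-parametric proximal point algorithm whose anchor weights are only known to be square-summable.

The proximal point algorithm \cite{Roc} converges weakly to a zero of a maximal monotone operator, but it need not converge strongly \cite{Gul}. Kamimura and Takahashi \cite{KT} and Xu \cite{Xu} obtained strong convergence by adding an anchor in the manner of Halpern \cite{Hal}. Yao and Noor \cite{YN} introduced the more general scheme
\begin{equation}\label{mPPA}\tag{\textsf{mPPA}}
z_{n+1}=\lambda_nu+\gamma_nz_n+\delta_nJ_{c_n}(z_n)+e_n ,
\end{equation}
and Wang and Cui \cite{WC} proved that it converges strongly when $\lambda_n\to0$, $\sum\lambda_n=\infty$, the sequences $(c_n)$ and $(\delta_n)$ stay away from zero and the errors are small. Dinis and Pinto \cite{DP} extracted from this proof a \emph{rate of metastability} in the sense of Tao \cite{Tao}. This is a bound, in terms of $\eps>0$ and a counterfunction $f:\N\to\N$, on an index $n$ such that
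\begin{equation}\label{meta}
\forall i,j\in[n,f(n)]\ \left(\norm{z_i-z_j}\leq\eps\right).
\end{equation}
Their bound uses a rate of convergence $\ell$ for $(\lambda_n)$. It is also \emph{nested}: it iterates a function whose value at $m$ is itself obtained by iterating a variant of $f$ about $m^2$ times.

Rates for related iterations are given in \cite{DP0,Pin,Koh20,Sip,DL}. The closest earlier work on dispensing with $\ell$ is that of Leu\c{s}tean and Pinto \cite{LP}. They use only a quasi-rate of convergence for the weights, in a Halpern-type algorithm with additional regularity assumptions on the parameters. All these results are upper bounds. On the negative side, Neumann \cite{Neu} showed that computable rates of convergence fail to exist for Halpern-type iterations in general. Kohlenbach and Safarik \cite{KS} isolated the rates of metastability in which $f$ is iterated a number of times that does not depend on $f$. They related these to learnability with boundedly many mind changes, and showed that not every Cauchy statement admits one. We know of no earlier proof that nested iteration is necessary for a proximal point algorithm.

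We replace $\ell$ by a bound on $\sum\lambda_n^2$, as in the usual Robbins--Monro conditions. Theorem~\ref{general} shows that a uniform nested rate of metastability still exists. It also dispenses with the Cauchy rate for summable errors and with the pointwise lower bound on the weights, both used in \cite{DP}. We then consider the optimal rate $M(\eps,f)$ for the class of error-free iterations with $\lambda_n\geq1/(n+2)$, $\sum\lambda_n^2\leq1$ and the other data normalized (Definition~\ref{standard}). For monotone $f$ with $f(n)\geq4n+2$ and small $\eps$, Theorem~\ref{nested} gives
\[
M(\eps,f)=(f^*)^{(\Theta(\eps^{-2}))}(1),\qquad\text{where }f^*(n):=f^{(n)}(n),
\]
in the sense of upper and lower bounds with absolute constants. For windows of length $n^\alpha$, Theorem~\ref{phases} exhibits two transitions. The optimal rate changes from polynomial to doubly exponential at $\alpha=1/4$, and from doubly exponential to tower-type at $\alpha=1/2$. We do not determine it at these two values.

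Several ingredients have precedents. A pigeonhole argument along the resolvent curve is used by Kohlenbach in \cite{Koh11}. Direct sums of widely separated scales give lower bounds for fluctuations of ergodic averages \cite{AR}. Oscillating regularization parameters are used to prevent convergence in \cite{CPS}. Orbits that keep moving into new directions of an infinite-dimensional space go back to \cite{GL,Bai,Gul}. The additional point here is that a fixed budget for $\sum\lambda_n^2$ allows a slow component of the iteration to be restarted many times, and the slower the component, the more often.

Section~\ref{prelim} fixes the terminology and recalls the shape of the bound in \cite{DP}. The results are stated and proved in Section~\ref{analysis}, and Section~\ref{remarks} discusses their scope.

\section{Preliminaries}\label{prelim}

\subsection{Background on monotone operators}

Let $H$ be a real Hilbert space and $\mathsf A:H\to2^H$ a maximal monotone operator with $S:=\mathsf A^{-1}(0)\neq\emptyset$. We use the following standard facts \cite{BC}. Every monotone subset of $H\times H$ lies in the graph of a maximal monotone operator. For $t>0$ the resolvent $J_t:=(I+t\mathsf A)^{-1}$ is defined on all of $H$, both $J_t$ and $I-J_t$ are nonexpansive, and
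\begin{equation}\label{firm}
\norm{J_t(x)-p}^2+\norm{x-J_t(x)}^2\leq\norm{x-p}^2\qquad(x\in H,\ p\in S).
\end{equation}
In \eqref{mPPA} we have $u,z_0,e_n\in H$, $c_n>0$, $\lambda_n,\delta_n\in(0,1)$, $\gamma_n\in[0,1)$ and $\lambda_n+\gamma_n+\delta_n=1$.

\subsection{Quantitative notions}

A function $f:\N\to\N$ is \emph{monotone} if it is nondecreasing. We write $f^{(k)}$ for its $k$-th iterate and put
\[
f^*(n):=f^{(n)}(n),\qquad f_\alpha(n):=n+\lceil(n+1)^\alpha\rceil\quad(\alpha\geq0).
\]
Intervals of indices are intervals of integers, and the \emph{length} of $[a,b]$ or $[a,b)$ is $b-a$. We call $[n,f(n)]$ the \emph{window} at $n$, and we call $n$ \emph{stable} if \eqref{meta} holds. The \emph{oscillation} of a sequence on an interval is the diameter of the set of its values there. Finally, $\log^*x$ is the number of applications of $\log_2$ needed to bring $x$ to a value at most $1$.

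\subsection{The bound of Dinis and Pinto}

The bound in \cite[Theorem~3.5 and Corollary~3.10]{DP} depends on the following data:
\begin{itemize}
\item a positive lower bound $1/h(n)$ for $\lambda_n$ and a rate of convergence $\ell$ for $\lambda_n\to0$;
\item a rate of divergence $L$, with $\sum_{i=1}^{L(k)}\lambda_i\geq k$ for all $k$;
\item a lower bound for $c_n$ and $\delta_n$, and an upper bound $\mathsf C(n)$ for $c_n$;
\item a rate $E$ for the errors, and bounds on the initial distances.
\end{itemize}
It has an outer loop, which comes from the projection argument and is run a number of times of order $\eps^{-8}$. On input $m$, the body of that loop iterates a variant of $f$ a number of times of order $m^2$. We keep this shape, with $\Theta(\eps^{-2})$ rounds in the outer loop, while removing $h$, $\ell$ and $E$.

\section{Quantitative analysis}\label{analysis}

For the general upper bound we assume that there are integers $B,c\geq1$, a monotone function $\mathsf C:\N\to\N\setminus\{0\}$, a point $p\in S$ and a number $D>0$ such that
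\begin{enumerate}[$(R_1)$]
\item $\sum_n\lambda_n^2\leq B$;
\item $\min\{c_n,\delta_n\}\geq1/c$ and $c_n\leq\mathsf C(n)$ for all $n$;
\item $\max\{\norm{u-p},\norm{z_0-p}\}+\sum_n\norm{e_n}\leq D$.
\end{enumerate}

\begin{theorem}\label{general}
Let $(z_n)$ be generated by \eqref{mPPA} under $(R_1)$--$(R_3)$. Let $\eps>0$ and $N:=\lceil16D^2/\eps^2\rceil$. Let $\sigma:\N\to\N$ be monotone, with
\[
\sigma(m)>m\quad\text{and}\quad\prod_{i=m}^{\sigma(m)-1}(1-\lambda_i)\leq\frac1{4N}\qquad\text{for all }m.
\]
Given a monotone $f$ with $f(n)\geq n$, define
\[
g:=f\circ\sigma,\qquad T(t):=g^{(23c^3BNt^2)}(0),\qquad\Psi(t):=4N\,T(t)\,\mathsf C(T(t)).
\]
Then there is a stable $n\leq\Psi^{(N)}(1)$ such that moreover $\norm{J_{c_i}(z_i)-z_i}\leq\eps$ for all $i\in[n,f(n)]$.
\end{theorem}

If $L$ is a monotone rate of divergence, one may take $\sigma(m)=L(m+\lceil\ln4N\rceil)+1$. If $\lambda_n\geq1/(n+2)$ for all $n$, the product telescopes and one may take $\sigma(m)=4N(m+1)$.

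\begin{definition}\label{standard}
A \emph{standard instance} is an instance of \eqref{mPPA}, in any real Hilbert space, with $e_n=0$,
\[
\lambda_n\geq\frac1{n+2},\qquad\sum_n\lambda_n^2\leq1,\qquad\delta_n\geq\frac12,\qquad\frac12\leq c_n\leq2,
\]
and $\norm{u-p},\norm{z_0-p}\leq1$ for some $p\in S$. We denote by $M(\eps,f)$ the supremum, over all standard instances, of the least stable index.
\end{definition}

Every standard instance satisfies the hypotheses of Wang and Cui. All the data in \cite{DP} except $\ell$ can be chosen once for the whole class. Clearly $M(\eps,f)$ is nondecreasing in $f$.

\begin{theorem}\label{nested}
There are absolute constants $\eps_0,\kappa,K>0$ such that, for all $0<\eps\leq\eps_0$ and all monotone $f$ with $f(n)\geq4n+2$,
\[
(f^*)^{(\lfloor\kappa\eps^{-2}\rfloor)}(1)\leq M(\eps,f)\leq(f^*)^{(\lceil K\eps^{-2}\rceil)}(1).
\]
The lower bound is witnessed by an instance, depending on $\eps$ and $f$, in which $\mathsf A$ is a symmetric positive definite matrix of size $O(\eps^{-2})$.
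\end{theorem}

\begin{theorem}\label{phases}
As $\eps\to0$, with implied constants depending only on $\alpha$:
\begin{enumerate}[$(i)$]
\item if $0\leq\alpha<1/4$, then $M(\eps,f_\alpha)=\Theta\big(\eps^{-4/(1-4\alpha)}\big)$;
\item if $1/4<\alpha<1/2$, then $\log\log M(\eps,f_\alpha)=\Theta(\eps^{-2})$;
\item if $\alpha>1/2$, then $\log^*M(\eps,f_\alpha)=\Theta(\eps^{-2})$.
\end{enumerate}
\end{theorem}

All the examples have $\gamma_n=0$, $c_n=1$ and $z_0=u$. Those for $(i)$ and $(ii)$ use matrices, and the one for $(iii)$ uses a nonlinear operator in infinite dimension. Theorem~\ref{nested} rules out rates of the simple form studied in \cite{KS}, even noncomputable ones.

\begin{corollary}
For each sufficiently small $\eps$, there is no pair consisting of a monotone $G:\N\to\N$ and $k\in\N$ such that $M(\eps,f)\leq(G\circ f\circ G)^{(k)}(0)$ for all monotone $f$.
\end{corollary}

\begin{proof}
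Take $f(n):=G(n)+4n+3k+2$. Since $f^*(1)=f(1)>3k$, we have
\[
(G\circ f\circ G)^{(k)}(0)\leq f^{(3k)}(0)<(f^*)^{(2)}(1).
\]
By Theorem~\ref{nested}, the last term is at most $M(\eps,f)$ when $\eps\leq\eps_0$ and $\kappa\eps^{-2}\geq2$.
\end{proof}

\subsection{Upper bounds}

Write $x_t:=J_t(u)$, $\varphi(t):=\norm{u-x_t}^2$ and $r_n:=z_n-J_{c_n}(z_n)$. By $(R_3)$ and induction, $\norm{z_n-p}\leq D$. By \eqref{firm}, the points $x_t$ and $J_{c_n}(z_n)$ also lie within $D$ of $p$, and $0\leq\varphi\leq D^2$. Hence, for any positive numbers $t_0,\dots,t_N$,
\begin{equation}\label{pigeon}
\exists j<N\ \left(\varphi(t_{j+1})-\varphi(t_j)\leq D^2/N\right).
\end{equation}

\begin{lemma}\label{energy}
Assume $(R_2)$ and $(R_3)$. Let $s,t\geq1$ satisfy $\varphi(s)-\varphi(t)\leq D^2/N$. Put $V_n:=\norm{z_n-x_s}^2$ and $q_n:=19c^3D^2t^2\lambda_n^2+4D\norm{e_n}$. Then
\[
V_{n+1}\leq(1-\lambda_n)V_n+\lambda_n\frac{D^2}N+q_n+\frac{4D^2c_n}s-\frac{\norm{r_n}^2}{2c}.
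\]
\end{lemma}

\begin{proof}
Let $y:=J_{c_n}(z_n)$ and $w:=(\gamma_nz_n+\delta_ny)/(1-\lambda_n)$. Since $r_n/c_n\in\mathsf A(y)$ and $(u-x_\tau)/\tau\in\mathsf A(x_\tau)$, monotonicity gives
\begin{equation}\label{mono}
\frac1\tau\langle u-x_\tau,y-x_\tau\rangle\leq\frac1{c_n}\langle r_n,y-x_\tau\rangle\qquad(\tau>0).
\end{equation}
For $\tau=s$ this yields $\langle r_n,y-x_s\rangle\geq-2D^2c_n/s$. Thus $\norm{y-x_s}^2\leq V_n-\norm{r_n}^2+4D^2c_n/s$, and by convexity
\begin{equation}\label{wbound}
(1-\lambda_n)\norm{w-x_s}^2\leq(1-\lambda_n)V_n-\frac{\norm{r_n}^2}c+\frac{4D^2c_n}s.
\end{equation}
For $\tau=t$, inequality \eqref{mono} and $\norm{w-y}\leq\norm{r_n}$ give $\langle u-x_t,w-x_t\rangle\leq3cDt\norm{r_n}$. Therefore $\norm{u-w}^2\geq\varphi(t)-6cDt\norm{r_n}$, and
\begin{align*}
\norm{\lambda_nu+(1-\lambda_n)w-x_s}^2&=(1-\lambda_n)\norm{w-x_s}^2+\lambda_n\varphi(s)-\lambda_n(1-\lambda_n)\norm{u-w}^2\\
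&\leq(1-\lambda_n)\norm{w-x_s}^2+\lambda_n\frac{D^2}N+\lambda_n^2D^2+6cDt\lambda_n\norm{r_n}.
\end{align*}
The last term is at most $\norm{r_n}^2/(2c)+18c^3D^2t^2\lambda_n^2$. Adding the error increases the squared distance by at most $2\langle e_n,z_{n+1}-x_s\rangle\leq4D\norm{e_n}$. Together with \eqref{wbound}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}]
Since $g$ is monotone and $g(m)>m$, the function $\Psi$ is monotone and $\Psi(t)>t$. Apply \eqref{pigeon} to $t_j:=\Psi^{(j)}(1)$, and put $t:=t_j$, $s:=t_{j+1}$ and $T:=T(t)$. By $(R_1)$ and $(R_3)$ we have $\sum_nq_n\leq23c^3BD^2t^2$. Hence one of the first $23c^3BNt^2$ intervals $[g^{(i)}(0),g^{(i+1)}(0))$, say $[m,g(m))$, satisfies
\[
\sum_{m\leq n<g(m)}q_n\leq D^2/N.
\]
Note that $g(m)\leq T$ and $V_m\leq4D^2$. Iterating Lemma~\ref{energy} from $m$, we obtain for $i\in[\sigma(m),g(m)]$
\[
V_i\leq\frac{4D^2}{4N}+\frac{D^2}N+\frac{D^2}N+\frac{4D^2T\,\mathsf C(T)}s=\frac{4D^2}N\leq\frac{\eps^2}4.
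\]
So $n:=\sigma(m)$ is stable, and $n\leq T\leq t_N$. Finally, $(u-x_s)/s\in\mathsf A(x_s)$ implies $\norm{x_s-J_{c_i}(x_s)}\leq c_iD/s\leq D/(4N)\leq\eps/2$. As $I-J_{c_i}$ is nonexpansive, $\norm{r_i}\leq\eps$ on the window.
\end{proof}

For short windows we can also exploit the negative term in Lemma~\ref{energy}.

\begin{proposition}\label{shortupper}
If $0\leq\alpha<1/4$, then $M(\eps,f_\alpha)=O(\eps^{-4/(1-4\alpha)})$. If $0\leq\alpha<1/2$, then $\log\log M(\eps,f_\alpha)=O(\eps^{-2})$.
\end{proposition}

\begin{proof}
Fix a standard instance and $\eps\leq1$. We may take $B=D=1$ and $c=2$, and then
\begin{equation}\label{step}
\norm{r_n}\leq1,\qquad\norm{z_{n+1}-z_n}\leq2\lambda_n+\norm{r_n}.
\end{equation}
We begin with a counting argument. Let $T\geq16$ and suppose that no $n<T$ is stable. Laying windows end to end from $0$, we find at least $T^{1-\alpha}/4$ of them inside $[0,T]$, each of length at most $2T^\alpha$. Let $U$ be a set of steps $n\to n+1$, identified with their initial indices. Suppose that in each of these windows the steps in $U$ satisfy $\sum\norm{z_{n+1}-z_n}\geq\eps/3$. The Cauchy--Schwarz inequality then gives
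\begin{equation}\label{count}
\sum_{n\in U,\ n<T}\norm{z_{n+1}-z_n}^2\geq\frac{\eps^2\,T^{1-2\alpha}}{72}.
\end{equation}

For the first claim, let $U$ be the set of all steps. By convexity and \eqref{firm},
\[
\norm{z_{n+1}-p}^2\leq\norm{z_n-p}^2+\lambda_n-\norm{r_n}^2/2.
\]
Since $\sum_{n<T}\lambda_n\leq\sqrt T$, it follows from \eqref{step} that the left side of \eqref{count} is $O(\sqrt T)$. Thus $T^{1/2-2\alpha}=O(\eps^{-2})$, as required.

For the second claim, let $N:=\lceil16/\eps^2\rceil$, $t_0:=1$ and $t_{j+1}:=\lceil(CN^2t_j^2)^{1/(1-2\alpha)}\rceil$, where $C$ is a large absolute constant. Choose $j$ by \eqref{pigeon}, and put $t:=t_j$ and $T:=s:=t_{j+1}$. Suppose that no $n<T$ is stable. Define
\[
W_n:=\max\{V_n-1/N,0\},\qquad d_n:=W_n-W_{n+1}+152t^2\lambda_n^2+8/T.
\]
If $W_{n+1}>0$, then Lemma~\ref{energy} gives $d_n\geq\norm{r_n}^2/4$. If $W_{n+1}=0$, then $d_n\geq W_n$. In particular $d_n\geq0$, and telescoping gives $\sum_{n<T}d_n\leq164t^2$.

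Let $U$ consist of the steps with at least one endpoint outside the closed ball of radius $\eps/3$ about $x_s$. For $n\in U$, either $d_n\geq\norm{r_n}^2/4$ or $d_n\geq W_n\geq\eps^2/9-\eps^2/16\geq\eps^2/25$. In both cases $\norm{r_n}^2\leq25\eps^{-2}d_n$. By \eqref{step}, the left side of \eqref{count} is therefore $O(\eps^{-2}t^2)$.

The set $U$ satisfies the hypothesis of \eqref{count}. Indeed, take two iterates in a window that are more than $\eps$ apart. If the path between them avoids the ball, all its steps lie in $U$. Otherwise, cut it at its first and last visits to the ball. These visits are at most $2\eps/3$ apart, and the steps before the first and after the last lie in $U$.

Hence $T^{1-2\alpha}=O(\eps^{-4}t^2)$, which is false if $C$ is large. So $M(\eps,f_\alpha)\leq t_N$. Since $\log t_{j+1}=O(\log N+\log t_j)$, we have $\log\log t_N=O(N)$.
\end{proof}

\subsection{Cells and bursts}

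A \emph{cell} consists of a maximal monotone operator $\mathsf A$ with $0\in\mathsf A(0)$ and a unit vector $u$. Write $J$ for $J_1$. Given weights $(\lambda_n)$, the \emph{orbit} of the cell is defined by $z_0=u$ and $z_{n+1}=\lambda_nu+(1-\lambda_n)J(z_n)$. It satisfies
\begin{equation}\label{free}
\norm{z_n}\leq1,\qquad\norm{z_{n+1}-J(z_n)}\leq2\lambda_n.
\end{equation}
Our weights will equal the \emph{base value} $1/(n+2)$ outside a finite set of indices. The sum of $\lambda_n^2$ over that set is their \emph{cost}. We call the weights \emph{affordable} if $1/(n+2)\leq\lambda_n\leq1/2$ for all $n$ and the cost is at most $1/3$. Since $\sum_n(n+2)^{-2}<2/3$, affordable weights satisfy $\sum\lambda_n^2\leq1$.

\begin{lemma}\label{assembly}
Let $n_0,T\in\N$, $0<\eps\leq8^{-n_0-1}$, and let $f(n)>n$ for all $n$. Fix affordable weights, finitely many cells $(\mathsf A_j,u_j)$, and numbers $\rho_j>0$ with $\sum\rho_j^2\leq1/2$. Suppose that for each $n\in[n_0,T)$ there is $j$ such that the orbit of the $j$-th cell has oscillation greater than $\eps/\rho_j$ on $[n,f(n)]$. Then $M(\eps,f)\geq T$.
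\end{lemma}

\begin{proof}
We add one more cell, with $\rho=1/\sqrt2$, to deal with the indices below $n_0$. On $\R^{n_0+1}$, with coordinates numbered from $0$, let $J$ be the tridiagonal matrix with $1/2$ on the diagonal and $1/4$ next to it. Its eigenvalues lie in $(0,1)$, so $\mathsf A:=J^{-1}-I$ is symmetric positive definite. Let $u$ be the $0$-th basis vector. By induction, for $n\leq n_0$ the $n$-th coordinate of $z_n$ is at least $8^{-n}$ and all later coordinates vanish. Thus $\rho\norm{z_{n+1}-z_n}>\eps$ for $n<n_0$.

Now take the direct sum of the operators $\rho_j\mathsf A_j(\cdot/\rho_j)$, including the new one, with $z_0=u=(\rho_ju_j)_j$, $\gamma_n=0$ and $c_n=1$. This is a standard instance with $p=0$. The $j$-th component of its iterates is $\rho_j$ times the orbit of the $j$-th cell, so no $n<T$ is stable.
\end{proof}

If every relevant window has oscillation at least $\omega$ in one of $N$ cells, we shall take
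\begin{equation}\label{equal}
N:=\lfloor\omega^2/(3\eps^2)\rfloor,\qquad\rho_j:=(2N)^{-1/2}.
\end{equation}

For $0<a\leq1/40$, a \emph{burst of strength $a$} is a run of $\lceil1/(5a)\rceil$ consecutive weights equal to $20a$. It has length at most $1/(4a)$ and cost at most $100a$. If it occupies $[m,b)$, we say that it starts at $m$ and ends at $b$.

\begin{lemma}\label{burst}
If a cell satisfies $\norm{J(u)-u}\leq a$ and a burst of strength $a$ ends at $b$, then $\norm{z_b-u}\leq1/10$.
\end{lemma}

\begin{proof}
During the burst, $\norm{z_{n+1}-u}\leq(1-20a)(\norm{z_n-u}+a)$. Hence $\norm{z_b-u}\leq2e^{-4}+1/20<1/10$.
\end{proof}

\subsection{First construction: long windows}

\begin{proposition}\label{longlower}
The lower bound in Theorem~\ref{nested} holds.
\end{proposition}

\begin{proof}
Let $\widehat f(n):=\lfloor f(n)/2\rfloor$. Then $\widehat f(n)\geq2n+1$ and $2\widehat f\leq f\leq\widehat f^{(2)}$. Let $m_0$ be a large absolute constant and $m_{i+1}:=\widehat f(m_i)$. Take $N$ as in \eqref{equal} with $\omega=1/2$. We group the indices $i$ into stages by
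\begin{equation}\label{stages}
i_0:=0,\qquad t_j:=m_{i_j},\qquad i_{j+1}:=i_j+\lceil\sqrt{t_j}\,\rceil .
\end{equation}
For $j<N$ and $i_j\leq i<i_{j+1}$, start a burst of strength $a_j:=10/t_j$ at $m_i$, and let $b_i\leq m_i+t_j/40$ be its end. The cost of stage $j$ is at most $2000/\sqrt{t_j}$, and $t_j\geq2^jm_0$. So the weights are affordable if $m_0$ is large.

The $j$-th cell is $\mathsf A=a_jI$ on $\R$, with $u=1$. Let $i$ belong to stage $j$. Lemma~\ref{burst} gives $z_{b_i}\geq9/10$ in this cell. On $[b_i,2m_i)$, which has length at least $t_j/2$, the weights have their base value. There $z_{n+1}\leq z_n/(1+a_j)+1/t_j$, and so
\[
z_{2m_i}\leq(1+a_j)^{-t_j/2}+\frac{1+a_j}{a_jt_j}\leq e^{-5/2}+0.11<\frac15.
\]
Thus the oscillation on $[m_i,2m_i]$ exceeds $1/2$. If $m_{i-1}\leq n<m_i$, then $f(n)\geq2\widehat f(m_{i-1})=2m_i$, so the window at $n$ contains $[m_i,2m_i]$. Lemma~\ref{assembly}, with $n_0=m_0$, now gives $M(\eps,f)\geq t_{N-1}$ for $\eps$ below an absolute constant.

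For large $m_0$ we have $t_{j+1}\geq2^{\sqrt{t_j}}t_j\geq4t_j^2$. Stage $j+1$ therefore has at least $2t_j$ members, and
\[
t_{j+2}\geq\widehat f^{(2t_j)}(t_j)\geq f^*(t_j).
\]
Hence $t_{N-1}\geq(f^*)^{(\lfloor(N-1)/2\rfloor)}(1)$. The operator is a direct sum of symmetric positive definite matrices, of total size $N+m_0+1$.
\end{proof}

\subsection{Second construction: resonance}

For $0<\theta\leq10^{-6}$, the \emph{rotation cell} of angle $\theta$ is multiplication by $\mathrm i\tan\theta$ on $\mathbb C=\R^2$, with $u=1$. Its resolvent $J$ is multiplication by $e^{-\mathrm i\theta}\cos\theta$, so $|J(u)-u|\leq\theta$. Each step turns the orbit by about $\theta$ but shrinks it by only about $\theta^2$. Well-timed weights of size $\theta^2$ can therefore keep it moving, at a cost of order $\theta^4$ per step. This is the source of the threshold $1/4$.

\begin{lemma}\label{resonance}
Suppose that $\lambda_n\leq20\theta^2$ on $[a,b)$. Suppose also that $[a,b)$ is a union of consecutive blocks $I$ of length at most $4\pi/\theta$, all of which, except possibly the last, satisfy
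\begin{equation}\label{forcing}
\sum_{n\in I}\lambda_n\cos((n+1-a)\theta)\geq\tfrac12\theta^2|I|.
\end{equation}
For the orbit of the rotation cell, put $a':=a$ if $|z_a-1|\leq1/10$, and $a':=a+5\theta^{-2}$ otherwise. Then
\[
|z_{n+l}-z_n|\geq\frac{l\theta}{200}\qquad\text{whenever }a'\leq n<n+l\leq b\text{ and }l\theta\leq1.
\]
\end{lemma}

\begin{proof}
Let $\xi_n:=\operatorname{Re}(z_ne^{\mathrm i(n-a)\theta})\in[-1,1]$. Then
\[
\xi_{n+1}=(1-\mu_n)\xi_n+\lambda_n\cos((n+1-a)\theta),\qquad0\leq\mu_n\leq21\theta^2,
\]
where $1-\mu_n=(1-\lambda_n)\cos\theta$. So $\xi$ changes by at most $41\theta^2$ per step, and by at most $0.001$ within a block. If a block satisfying \eqref{forcing} starts with $\xi\leq0.01$, then $\xi$ increases across it by at least
\[
\left(\tfrac12-21\cdot0.011\right)\theta^2|I|\geq\tfrac14\theta^2|I|.
\]
Consequently, once a block starts with $\xi\geq0.009$, so do all later blocks. If $a'\leq b$, the same estimate shows that such a block starts no later than $a'$. Hence $|z_n|\geq0.008$ for $a'\leq n\leq b$. By \eqref{free}, $|z_{n+l}-J^l(z_n)|\leq40l\theta^2$, while
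\[
|J^l(z_n)-z_n|\geq|z_n|\cos^l\theta\,\sin(l\theta)\geq0.008\cdot0.8\,l\theta .
\]
The claim follows.
\end{proof}

\begin{proposition}\label{polylower}
If $0\leq\alpha<1/4$, then $M(\eps,f_\alpha)=\Omega(\eps^{-4/(1-4\alpha)})$.
\end{proposition}

\begin{proof}
Let $\eta:=(1-4\alpha)/8\in(0,1/8]$. We choose a large constant $C$ and then a large integer $k_0$, both depending only on $\alpha$. Let $k_1>k_0+2$ be a parameter. For $k_0\leq k\leq k_1$, let $P_k$ be the least power of two such that
\[
P_k\geq C\,2^{k/4+\eta\min\{k,\,k_1-k\}},
\]
and put $\theta_k:=2\pi/P_k$. Then $P_{k+1}\in\{P_k,2P_k\}$ and $P_k\leq2C\,2^{3k/8}$. For $k_0\leq k<k_1$ and $n\in I_k:=[2^k,2^{k+1})$, set
\[
\lambda_n:=\theta_k^2\big(3+\cos((n+1)\theta_k)+\cos((n+1)\theta_{k+1})\big)\in[\theta_k^2,5\theta_k^2].
\]
The cost is at most $25(2\pi/C)^4\sum_k2^{-4\eta\min\{k,k_1-k\}}$, which is at most $1/3$ for large $C$, whatever $k_1$ is. For large $k_0$ we also have $\theta_k\leq10^{-6}$, $5\theta_k^{-2}\leq2^{k-1}$ and $P_{k+1}\leq2^{k-1}$. In particular the weights are affordable.

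For $k_0<k<k_1$, apply Lemma~\ref{resonance} to the rotation cell of angle $\theta_k$ on $[a,b)=I_{k-1}\cup I_k$. Use blocks of length $P_k$ in $I_{k-1}$ and of length $P_{k+1}$ in $I_k$. Here $a$ is a multiple of $P_k$, and $\lambda_n\leq5\theta_{k-1}^2\leq20\theta_k^2$. Each block is a common period of the cosines involved, so \eqref{forcing} follows from their orthogonality. The conclusion of the lemma thus holds on $[2^k,2^{k+1}]$.

Let $2^{k_0+1}\leq n<2^{k_1-1}$. At least half of the window at $n$ lies in one interval $[2^k,2^{k+1}]$ with $k_0<k<k_1$. The length $l$ of that part satisfies $2^{\alpha k}/4\leq l\leq1/\theta_k$. So the $k$-th cell has oscillation
\[
\Omega(2^{\alpha k}\theta_k)=\Omega\big(2^{\alpha k-k/4-\eta(k_1-k)}\big)=\Omega\big(2^{-\eta(k_1+k)}\big)
\]
on the window. Take $\rho_k:=\rho\,2^{-\eta(k_1-k)}$, where $\rho=\rho(\alpha)>0$ is such that $\sum\rho_k^2\leq1/2$. After multiplication by $\rho_k$ the oscillation is $\Omega(2^{-2\eta k_1})$. This exceeds $\eps$ for some $k_1$ with $2^{k_1}=\Omega(\eps^{-1/(2\eta)})$. Since $1/(2\eta)=4/(1-4\alpha)$, Lemma~\ref{assembly} completes the proof.
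\end{proof}

\begin{proposition}\label{doublelower}
If $1/4<\alpha<1/2$, then $\log\log M(\eps,f_\alpha)=\Omega(\eps^{-2})$.
\end{proposition}

\begin{proof}
Fix $\nu\in(1/4,\alpha)$ and $q\in(1,4\nu)$. Let $t_0$ be a large integer depending only on $\alpha$, and put
\[
t_{j+1}:=\lceil t_j^q\rceil,\qquad P_j:=\lceil t_j^\nu\rceil,\qquad\theta_j:=2\pi/P_j.
\]
Take $N$ as in \eqref{equal} with $\omega=1/400$. For $j<N$, start a burst of strength $\theta_j$ at $t_j$, let $b_j$ be its end, and set
\[
\lambda_n:=\theta_j^2\big(2+\cos((n+1-b_j)\theta_j)\big)\qquad(b_j\leq n<t_{j+1}).
\]
These weights exceed the base value because $2\nu<1$. The cost on $[t_j,t_{j+1})$ is $O(t_j^{-\nu}+t_j^{q-4\nu})$, and $t_j\geq2^jt_0$. So the weights are affordable if $t_0$ is large. Apply Lemma~\ref{burst}, and then Lemma~\ref{resonance} with blocks of length $P_j$. They show that the rotation cell of angle $\theta_j$ has oscillation at least $1/400$ on each subinterval of $[b_j,t_{j+1}]$ of length $P_j$.

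Let $t_0\leq n<t_N/3$. The window at $n$ lies in $[n,2n]$ and meets at most two of the intervals $[t_j,t_{j+1})$. For each of these, $P_j\leq3n^\nu$, and the burst has length at most $P_j$. Since $\nu<\alpha$, the window contains a subinterval of some $[b_j,t_{j+1}]$ of length at least $n^\alpha/3\geq P_j$. Lemma~\ref{assembly} gives $M(\eps,f_\alpha)\geq t_N/3$ for small $\eps$, and $\log t_N\geq q^N\log t_0$.
\end{proof}

\subsection{Third construction: a curve on the sphere}

A rotation of angle $\theta$ dies out after about $\theta^{-2}$ steps. We now use a nonlinear operator whose orbits slow down but keep their norm almost unchanged. A single burst then suffices for a constant proportion of the elapsed time.

\begin{lemma}\label{curve}
Let $1/2<\nu<1$ and $\beta:=1-\nu$. There are a curve $(x(s))_{s\geq1}$ in $L^2(\R)$ and a maximal monotone operator $\mathsf A$ with $0\in\mathsf A(0)$ such that, for all $s,t\geq1$,
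\[
\langle x(s),x(t)\rangle=e^{-(s^\beta-t^\beta)^2/2},\qquad\norm{J(x(s))-x(s)}\leq s^{-\nu},\qquad\norm{J(x(s))-x(s+1)}\leq s^{-2\nu}.
\]
\end{lemma}

\begin{proof}
For $a\in\R$ let $\Gamma(a)$ be the function $y\mapsto(2/\pi)^{1/4}e^{-(y-a)^2}$. Then $\langle\Gamma(a),\Gamma(b)\rangle=e^{-(a-b)^2/2}$, whence $\norm{\Gamma'}=1$ and $\norm{\Gamma''}=\sqrt3$. Put $x(s):=\Gamma(s^\beta)$. We have $\norm{x'(s)}\leq s^{-\nu}$ and
\[
\norm{x''(s)}\leq\sqrt3\,\beta^2s^{-2\nu}+\beta\nu s^{-\nu-1}\leq s^{-2\nu}.
\]
By concavity of $s\mapsto s^\beta$, the function $\tau\mapsto\norm{x(s+\tau)-x(t+\tau)}^2$ is nonincreasing. So $\langle x(s)-x(t),x'(s)-x'(t)\rangle\leq0$. Also $\langle x(s),x'(s)\rangle=0$. Therefore the set
\[
\{(x(s),-x'(s)):s\geq1\}\cup\{(0,0)\}
\]
is monotone. Let $\mathsf A$ be a maximal monotone extension of it. Then $J(x(s)-x'(s))=x(s)$ for all $s$. Nonexpansiveness gives $\norm{J(x(s))-x(s)}\leq\norm{x'(s)}$. Together with Taylor's formula it also gives
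\[
\norm{J(x(s))-x(s+1)}\leq\norm{x(s)-x(s+1)+x'(s+1)}\leq s^{-2\nu}.\qedhere
\]
\end{proof}

\begin{proposition}\label{towerlower}
If $\alpha>1/2$, then $\log^*M(\eps,f_\alpha)=\Omega(\eps^{-2})$.
\end{proposition}

\begin{proof}
Since $M$ is nondecreasing in $f$, we may assume $\alpha<1$. Fix $\nu\in(1/2,\alpha)$, and let $\beta$, $x$ and $\mathsf A$ be as in Lemma~\ref{curve}. Let $m_0$ be a large integer depending only on $\alpha$, and put $m_{i+1}:=\lceil1.01\,m_i\rceil$. Define the stages by \eqref{stages}, and take $N$ as in \eqref{equal} with $\omega=1/2$.

For $j<N$ and $i_j\leq i<i_{j+1}$, start a burst of strength $t_j^{-\nu}$ at $m_i$. It ends at some $b_i\leq m_i+t_j^\nu/4<m_{i+1}$. The cost of stage $j$ is at most $200\,t_j^{1/2-\nu}$, and
\begin{equation}\label{growth}
t_{j+1}\geq1.01^{\sqrt{t_j}}\,t_j.
\end{equation}
Since $\nu>1/2$, the weights are affordable if $m_0$ is large.

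The $j$-th cell is $(\mathsf A,x(t_j))$. Let $i$ belong to stage $j$. For $n\in[b_i,m_{i+1}]$ put $s(n):=t_j+n-b_i$, and note that $s(n)\leq n$. By Lemma~\ref{burst}, $\norm{z_{b_i}-x(s(b_i))}\leq1/10$ in this cell. For $b_i\leq n<m_{i+1}$, Lemma~\ref{curve} and \eqref{free} give
\[
\norm{z_{n+1}-x(s(n+1))}\leq\norm{z_n-x(s(n))}+\frac2{n+2}+s(n)^{-2\nu}.
\]
On this range the terms $2/(n+2)$ sum to at most $0.04$. The terms $s(n)^{-2\nu}$ sum to at most $\sum_{s\geq m_0}s^{-2\nu}$, which is at most $0.06$ for large $m_0$. Hence
\begin{equation}\label{track}
\norm{z_n-x(s(n))}\leq1/5\qquad(b_i\leq n\leq m_{i+1}).
\end{equation}

Let $m_0\leq n<t_N/3$. The window at $n$ lies in $[n,2n]$ and has length less than $n/100$. So it meets at most two of the intervals $[m_i,m_{i+1})$, and their bursts have length at most $n^\nu$ each. It therefore contains a subinterval $[n',n'']$ of some $[b_i,m_{i+1}]$ with $n''-n'\geq n^\alpha/3$. As $s(n'')\leq2n$ and $\alpha>\nu$, for large $m_0$ we get
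\[
s(n'')^\beta-s(n')^\beta\geq\beta(2n)^{-\nu}n^\alpha/3\geq2.
\]
Thus $\norm{x(s(n''))-x(s(n'))}\geq\sqrt{2-2e^{-2}}>1$. By \eqref{track}, the corresponding cell has oscillation greater than $1/2$ on the window.

Lemma~\ref{assembly} gives $M(\eps,f_\alpha)\geq t_N/3$ for small $\eps$. For large $m_0$, inequality \eqref{growth} yields $t_{j+1}\geq(100t_j)^2$, and then $t_{j+2}\geq2^{t_j}$. Hence $\log^*t_N\geq\lfloor N/2\rfloor$.
\end{proof}

\subsection{Putting it together}

\begin{proof}[Proof of Theorem~\ref{nested}]
The lower bound is Proposition~\ref{longlower}. For the upper bound, let $\eps\leq1$. Apply Theorem~\ref{general} with $B=D=1$, $c=2$, $\mathsf C\equiv2$ and $\sigma(m)=4N(m+1)$, so that $N=\lceil16/\eps^2\rceil\geq16$.

Since $f^{(k)}(m)\geq2^k(m+1)$ for $k\geq1$, both $g$ and $m\mapsto8Nm$ are bounded by $f^{(N+3)}$. For $t\geq N$ we have
\[
(N+3)(184Nt^2+1)\leq250t^4\leq4^tt\leq f^*(t).
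\]
It follows that $\Psi(t)\leq f^{(f^*(t))}(0)\leq(f^*)^{(2)}(t)$ for $t\geq N$. As $(f^*)^{(N)}(1)\geq N$, we conclude that
\[
M(\eps,f)\leq\Psi^{(N)}(N)\leq(f^*)^{(2N)}(N)\leq(f^*)^{(3N)}(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{phases}]
The lower bounds are Propositions~\ref{polylower}, \ref{doublelower} and \ref{towerlower}. The upper bounds in $(i)$ and $(ii)$ are Proposition~\ref{shortupper}. For $(iii)$, apply Theorem~\ref{nested} to $f(n):=4(n+2)^{\lceil\alpha\rceil}$, which dominates $f_\alpha$. Here $f^*(t)\leq2^{2^{O(t)}}$, so each application of $f^*$ increases $\log^*$ by $O(1)$.
\end{proof}

\section{Final remarks}\label{remarks}

The weights in our examples depend on $\eps$ and $f$, and the lower bounds concern a class with no common rate $\ell$. They do not show that the bound of \cite{DP} is optimal under its own hypotheses. Indeed, suppose that $e_n=0$ and that $\lambda_n\leq1/(k+1)$ for all $n\geq\ell(k)$. In the proof of Theorem~\ref{general} we then have $q_n\leq\lambda_nD^2/N$ for all $n\geq m:=\ell(19c^3Nt^2)$. The argument goes through with this $m$ and with $T(t):=g(m)$, and the inner iteration disappears. So it is the loss of $\ell$ that forces the nesting. Once $\ell$ is replaced by a bound on $\sum\lambda_n^2$, a bound with the two-level shape found by Dinis and Pinto remains valid, and neither level can be removed.

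Two questions are left open. At $\alpha=1/4$ and $\alpha=1/2$, Theorem~\ref{phases} gives only the bounds that follow from monotonicity in $\alpha$. Also, the proof of Proposition~\ref{towerlower} uses a nonlinear operator in infinite dimension, and we do not know whether linear operators can produce tower growth when $1/2<\alpha<1$.

\end{document}
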